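# A short proof of the Bregman distance estimate for convex variational regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear inverse problem with data in a Hilbert space, regularized by least squares with a convex penalty. Under a source condition, a theorem of Burger and Osher bounds the Bregman distance between the regularized and the exact solution in terms of the noise level and the regularization parameter. We give a short proof of this theorem, with its original constants, by comparing two values of one real quadratic polynomial. Neither subdifferential calculus nor a subgradient at the regularized solution is needed. The proof produces a slightly smaller bound, and an example on the real line shows that this bound is optimal under the stated assumptions.

## 1. Introduction

For non-quadratic penalties such as the total variation, the error of a regularization method is commonly measured by a Bregman distance. The basic estimate of this kind is due to Burger and Osher [5], and this note is concerned with its proof.

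Let $\mathcal U$ be a real Banach space, $\mathcal H$ a real Hilbert space and $K:\mathcal U\to\mathcal H$ a bounded linear operator. Let $J:\mathcal U\to\mathbb R\cup\{\infty\}$ be convex and not identically $\infty$. A solution $\tilde u$ of $K\tilde u=f$ is to be recovered from data $g\in\mathcal H$ with

$$\|f-g\|\le\delta. \tag{1.1}$$

For $\lambda>0$, a *regularized solution* is a minimizer of

$$E(v)=\frac\lambda2\|Kv-g\|^2+J(v). \tag{1.2}$$

Suppose that $K^*\tilde w\in\partial J(\tilde u)$ for some $\tilde w\in\mathcal H$. The main result of [5] (theorem 2 there, with theorem 1 as the case $\delta=0$) states that the associated Bregman distance $d$ between any regularized solution and $\tilde u$ satisfies

$$d\le\frac{\|\tilde w\|^2}{2\lambda}+\frac{\lambda\delta^2}{2}. \tag{1.3}$$

The argument in [5] compares the minimal value of $E$ with $E(\tilde u)$ and completes a square. This proves the rate $d=\mathcal O(\delta)$ for $\lambda\sim\delta^{-1}$. For noisy data, however, a cross term $\langle\tilde w,f-g\rangle$ is omitted, and we show in section 4 that this comparison alone cannot give (1.3).

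Later proofs start from the optimality condition instead (cf. [3, 4, 6]). The simplest complete proof of (1.3) known to us is the one presented in [2, section 3.1]. It uses the subdifferential optimality condition to obtain a subgradient at the regularized solution, subtracts $K^*\tilde w$, and pairs the result with the error. It then identifies a symmetric Bregman distance and rearranges the remaining terms by two polarization identities.

Our proof keeps the completed square of [5] and adds one observation: *a quadratic polynomial whose minimum over $[0,1]$ is attained at $1$ is no larger at $2$ than at $0$.* The value at $2$ contains $2d$, and the value at $0$ involves only $\tilde w$ and the noise. This replaces all the steps just listed. What is new is the argument; the resulting bound can also be extracted from the identities in [2, 3].

Section 2 fixes the notation. Section 3 contains the theorem, its proof and some complements, and section 4 discusses sharpness.

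## 2. Source condition and Bregman distance

All norms and scalar products below are those of $\mathcal H$. Since $K\tilde u=f$, the *source condition* $K^*\tilde w\in\partial J(\tilde u)$ means that $J(\tilde u)<\infty$ and

$$D(v):=J(v)-J(\tilde u)-\langle\tilde w,Kv-f\rangle\ge0\qquad\text{for all }v\in\mathcal U. \tag{2.1}$$

The number $D(v)$ is the *Bregman distance* between $v$ and $\tilde u$ for the subgradient $K^*\tilde w$. In the notation of [5], it is an element of the set $D_J(v,\tilde u)$, which has one entry for each subgradient at $\tilde u$. The functional $D$ is convex and $D(\tilde u)=0$.

By (2.1), $\tilde u$ minimizes $J$ among all solutions of $Kv=f$, so this need not be assumed separately. The semicontinuity and compactness hypotheses of [5] guarantee that minimizers exist. The estimate holds for any minimizer, and we do not use these hypotheses.

## 3. The convergence rate

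**Theorem 1 (exact and noisy data).** *Let $K\tilde u=f$, let (1.1) hold with $\delta\ge0$, and assume the source condition (2.1). Then for every $\lambda>0$ and every minimizer $u$ of (1.2), the Bregman distance $d=D(u)\in D_J(u,\tilde u)$ satisfies*

$$d\le\frac{(\|\tilde w\|+\lambda\delta)^2}{4\lambda}\le\frac{\|\tilde w\|^2}{2\lambda}+\frac{\lambda\delta^2}{2}. \tag{3.1}$$

*In particular, $d=\mathcal O(\lambda^{-1})$ for exact data, and $d=\mathcal O(\delta)$ if $\lambda\sim\delta^{-1}$.*

**Proof.** Put $Q(v)=\frac\lambda2\|Kv-g+\tilde w/\lambda\|^2$. Expanding the square shows that $D+Q$ and $E$ differ by a constant. So $u$ minimizes $D+Q$, and $d$ is finite.

With $v_t=\tilde u+t(u-\tilde u)$, consider the polynomial of degree at most two

$$q(t)=td+Q(v_t),\qquad t\in\mathbb R.$$

For $0\le t\le1$, convexity gives $D(v_t)\le td$, and therefore

$$q(t)\ge D(v_t)+Q(v_t)\ge D(u)+Q(u)=q(1).$$

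Hence $q'(1)\le0$. Since $q$ has degree at most two, $q(2)-q(0)=2q'(1)\le0$. Using $Q\ge0$ we conclude that

$$2d\le q(2)\le q(0)=\frac{\|\tilde w+\lambda(f-g)\|^2}{2\lambda}\le\frac{(\|\tilde w\|+\lambda\delta)^2}{2\lambda}.$$

This is the first inequality in (3.1). The second is $(a+b)^2\le2a^2+2b^2$. $\square$

### 3.1. Relation to earlier arguments

In this notation, the comparison used in [5] is $q(1)\le q(0)$, which gives $d\le Q(\tilde u)$. Using $q(2)\le q(0)$ instead gains a factor of two, which absorbs the cross term.

Varying a minimizer along a segment is the classical way to derive a variational inequality (cf. [7, chapter II]). Indeed, $q'(1)\le0$ is the optimality condition in the single direction $\tilde u-u$. The point $v_2=2u-\tilde u$ has a counterpart in the nonexpansiveness of reflected proximal maps (cf. [1, chapter 4]). Neither theory is invoked in the proof.

The shorter route loses no information. A direct calculation gives

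$$d':=-q'(1)=J(\tilde u)-J(u)-\lambda\langle g-Ku,\,f-Ku\rangle,$$

which is the Bregman distance with the arguments reversed, as used in [2, 3]. The identity $q(2)-q(0)=2q'(1)$ then reads

$$2(d+d')+Q(2u-\tilde u)=Q(\tilde u).$$

Thus (3.1) also holds for the symmetric distance $d+d'$. By the parallelogram law, this last identity is equivalent to the one derived in [2, section 3.1].

### 3.2. Constrained and exactly penalized models

Theorems 3–5 of [5] treat two other models, for which comparison with $\tilde u$ suffices. For completeness we recall the arguments of [5], without claiming to simplify them. Assume (1.1) and (2.1), and write $r=\|Kv-g\|$. Then

$$D(v)\le J(v)-J(\tilde u)+\|\tilde w\|(r+\delta).$$

If $v$ minimizes $J$ subject to $r\le\delta$, then $J(v)\le J(\tilde u)$, and so $D(v)\le2\delta\|\tilde w\|$.

If $v$ minimizes $\lambda r+J$, then $J(v)-J(\tilde u)\le\lambda(\delta-r)$, and so

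$$D(v)+(\lambda-\|\tilde w\|)\,r\le(\lambda+\|\tilde w\|)\,\delta.$$

For $\lambda>\|\tilde w\|$ this gives $D(v)=\mathcal O(\delta)$. If moreover $\delta=0$, then $D(v)=r=0$, so that $Kv=f$ and $J(v)=J(\tilde u)$. In that case $v=\tilde u$ whenever $J$ is strictly convex on the set of solutions.

### 3.3. Generalizations

The proof of theorem 1 gives two further statements under the same hypotheses.

- *Star-shaped constraints.* Estimate (3.1) holds for minimizers of $E$ over any set $\mathcal C\ni\tilde u$ that is star-shaped with respect to $\tilde u$, convex or not. Only the points $v_t$ with $0\le t\le1$ serve as competitors. At $v_2$ we evaluate only $Q$, so $v_2$ need not lie in $\mathcal C$ or in the domain of $J$.

- *Other reference points.* Let $u$ minimize $E$ over $\mathcal U$, and let $J(v)<\infty$. The polynomial $q(t)=(1-t)D(v)+tD(u)+Q(v+t(u-v))$ again attains its minimum over $[0,1]$ at $1$. Now $q(2)\le q(0)$ yields
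$$D(u)\le D(v)+\tfrac12Q(v).$$
If $\tilde w=K\eta$ with $\eta\in\mathcal U$, the choice $v=\tilde u-\eta/\lambda$ gives $d\le D(\tilde u-\eta/\lambda)+\lambda\delta^2/4$, which is trivial if $J(v)=\infty$. This is Resmerita's higher-order estimate (cf. [8] and [4, section 3.2]), with $\lambda\delta^2/4$ in place of $\lambda\delta^2/2$.

## 4. Application to a one-dimensional model

One example shows both that the first bound in (3.1) is optimal and that comparison with $\tilde u$ alone is insufficient.

Fix $\lambda>0$ and $\delta,\omega\ge0$ with $z:=\delta+\omega/\lambda>0$, and let $0<\varepsilon<z/2$. Take $\mathcal U=\mathcal H=\mathbb R$, $K=I$, $\tilde u=f=0$, $g=\delta$ and

$$J(v)=\begin{cases}-\omega v+\dfrac{\lambda z}{2}\max\{v-\varepsilon,0\}&\text{if }|v|\le2z,\\[4pt] \infty&\text{otherwise.}\end{cases}$$

This functional is convex and lower semicontinuous, has compact sublevel sets, and vanishes at $0$, so it meets all hypotheses of [5]. Its only subgradient at $0$ is $\tilde w=-\omega$, and hence $D_J(v,\tilde u)=\{D(v)\}$. For $|v|\le2z$ we have

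$$D(v)=\frac{\lambda z}{2}\max\{v-\varepsilon,0\},\qquad Q(v)=\frac\lambda2(v-z)^2.$$

The strictly convex function $D+Q$ has derivative zero at $u=z/2$, which is therefore the regularized solution. As $\varepsilon\to0$,

$$d=\frac{\lambda z}{2}\Big(\frac z2-\varepsilon\Big)\longrightarrow\frac{\lambda z^2}{4}=\frac{(\omega+\lambda\delta)^2}{4\lambda}.$$

So the first bound in (3.1) is the best possible one in terms of $\lambda$, $\delta$ and $\|\tilde w\|$.

Now let $\lambda=\delta=\omega=1$ and $\varepsilon=1/4$, so that the right-hand side of (1.3) equals $1$. The last display in the proof of [5, theorem 2] asserts that this number bounds $d+Q(u)$. Here, however, $d+Q(u)=3/4+1/2>1$.

Moreover, the point $v=2$ satisfies

$$E(2)=\tfrac14<\tfrac12=E(\tilde u),\qquad D(2)=\tfrac74>1.$$

Thus (1.3) does not follow from the source condition and the inequality $E(u)\le E(\tilde u)$. The same point minimizes $E$ over the closed set $\{0,2\}$. The extension to arbitrary closed constraint sets mentioned in [5, section 3.3] therefore needs a geometric assumption, such as star-shapedness, if the constants are to be kept. The rate $\mathcal O(\delta)$ is unaffected, since $d\le Q(\tilde u)$ holds for every constraint set containing $\tilde u$.
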